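# Nearly Linear Bit Complexity of Correctly Rounded Newton Steps for Optimal Control Problems with Rational Stage Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming computes a Newton step for an $N$-stage optimal control problem in $O(N)$ arithmetic operations. However, the operands may need a number of digits proportional to $N$, and the bit cost is then quadratic. It is shown here that this loss can be avoided. If the linear-quadratic subproblem has $\tau$-bit rational coefficients and a nonsingular Hessian, every component of the exact Newton step can be correctly rounded to $p$ significant bits in $N(\tau+p)$ bit operations, up to logarithmic factors and a polynomial in the stage dimension. The algorithm is deterministic and needs no conditioning, convexity, or controllability hypothesis. The result extends to all nonsingular integer linear systems of small bandwidth or treewidth. For fixed dimensions, rational data, and nonsingular pivots, a related algorithm runs the Riccati recursion and the Kalman filter in real time. Every output has $p$ correct bits, and the worst-case cost of a step is polylogarithmic in the elapsed time.

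**Key Words.** Optimal control, Newton's method, bit complexity, correct rounding, banded linear systems, Kalman filtering.

## 1. Introduction

Consider the Bolza objective function

$$J(u)=l_{N+1}(x_{N+1})+\sum_{i=1}^N l_i(x_i,u_i),\qquad x_{i+1}=f_i(x_i,u_i),\tag{1}$$

with $x_1$ given, $x_i\in\mathbb R^n$, and $u_i\in\mathbb R^m$. Put $d=n+m$. When $\nabla^2J(u)$ is nonsingular, the Newton increment $\eta$ is the unique stationary point of

$$\phi(v)=\tfrac12(y_{N+1},Q_{N+1}y_{N+1})+\sum_{i=1}^N\big[(r_i,v_i)+\tfrac12(y_i,Q_iy_i)+(y_i,R_iv_i)+\tfrac12(v_i,S_iv_i)\big],\tag{2a}$$

$$y_1=0,\qquad y_{i+1}=A_iy_i+B_iv_i.\tag{2b}$$

The coefficients are derivatives of the dynamics, the Hamiltonians, and the terminal cost; $Q_i$ and $S_i$ are symmetric. Dunn and Bertsekas (Ref. 1) and Pantoja (Ref. 2) showed that, near a nonsingular minimizer, $\eta$ is produced by the backward recursion

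$$\Pi_i=S_i+B_i^T\theta_{i+1}B_i,\tag{3a}$$

$$\Gamma_i=-\Pi_i^{-1}(R_i^T+B_i^T\theta_{i+1}A_i),\qquad \gamma_i=-\Pi_i^{-1}(r_i+B_i^T\beta_{i+1}),\tag{3b}$$

$$\theta_i=Q_i+A_i^T\theta_{i+1}A_i-\Gamma_i^T\Pi_i\Gamma_i,\qquad \beta_i=A_i^T\beta_{i+1}+\Gamma_i^T(r_i+B_i^T\beta_{i+1}),\tag{3c}$$

started from $\theta_{N+1}=Q_{N+1}$, $\beta_{N+1}=0$, and followed by the forward pass $\eta_i=\gamma_i+\Gamma_iy_i$. The number of arithmetic operations is linear in $N$.

The closing paragraph of Ref. 1 cautions that different ways of computing the same step can disagree in finite precision. In fact, precision affects the order of the cost. Take $n=2$, $m=1$, $S_i=1$, $r_i=-1$, $Q_i=0$, $R_i=0$ for $i\le N$, and

$$A_i=\begin{bmatrix}4&-1\\0&1\end{bmatrix},\quad B_1=\begin{bmatrix}1\\3\end{bmatrix},\quad B_i=0\ (i\ge2),\quad Q_{N+1}=\begin{bmatrix}1&0\\0&0\end{bmatrix}.\tag{4}$$

Since $A_iB_1=B_1$, the Hessian is $\operatorname{diag}(2,1,\dots,1)$, and $\eta_1=1/2$. For $i\ge2$ and $j=N+1-i$, the matrix $\theta_i$ is the outer square of $(4^j,-(4^j-1)/3)$. Suppose that one such $\theta_i$ is rounded to at most $4j-5$ significant bits, all other operations being exact. Its entries become multiples of 4, so $\Pi_1\equiv1\pmod 4$, and the computed $\eta_1=1/\Pi_1$ is wrong by at least 60 percent. Carrying the required digits through (3) takes on the order of $N^2$ bit operations.

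Exact rational output is no cheaper. With $n=m=1$, $A_i=2$, $B_i=S_i=Q_{N+1}=1$, $r_N=-1$, and all other coefficients zero, each of the $N$ components of $\eta$ has a reduced denominator larger than $4^{N-2}$.

It is therefore natural to ask whether the linear cost of a Newton step survives when bits are counted and the answer must be right. We show that it does, up to logarithmic factors. Say that the data of a stage are *$\tau$-bit* if they are fractions with a common denominator, and this denominator and all numerators are at most $2^\tau$ in modulus. The results are as follows.

(I) If (2) has $\tau$-bit data and a nonsingular Hessian, all components of $\eta$ can be correctly rounded to $p$ significant bits in $\tilde O(Nd^5(d\tau+p))$ bit operations (Theorem 3.2). In particular, all signs and zeros are found exactly. For fixed $d$, this is the size of the input and output, up to logarithms.

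(II) A bound of the same kind holds for every nonsingular integer linear system that is banded or has a given balanced tree decomposition of small width (Theorem 3.1 and Corollary 3.1).

(III) For fixed $n$ and $m$, $\tau$-bit data, and nonsingular $\Pi_i$, the recursion (3) can be run as its data arrive. Every entry of $\theta_i,\beta_i,\Gamma_i,\gamma_i$ is obtained with relative error at most $2^{-p}$, at a worst-case cost of $\tilde O(\tau+p)$ per stage (Theorem 4.2). The Kalman filter is a special case.

We know of no earlier subquadratic bound for (I) or (II), even for general tridiagonal matrices. Error analyses of Riccati and boundary-value solvers (Refs. 3 and 4) depend on stability or conditioning. Recent bit complexity bounds for approximate linear solvers (Refs. 5 and 6) involve the logarithm of a condition number, which for banded systems can be proportional to the order. Accuracy in every component has been obtained for special classes, such as Cauchy, Vandermonde, and diagonally dominant matrices (Refs. 7 and 8), and in almost linear time for symmetric diagonally dominant M-matrices (Ref. 9). Product trees give any *one* term of a linear recurrence exactly in nearly linear time (Ref. 10), but writing down all the terms exactly is quadratic.

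The method rests on a bound for the number of severe cancellations. The unknowns in a block of $\ell$ stages are linear forms, with coefficients of length about $\ell$, in $O(d)$ boundary values. A block can therefore work with about $\ell$ digits and consult the enclosing block whenever cancellation destroys them. Section 2 shows that, if the block learns from each consultation, it needs only $O(d^2)$ of them, whatever its length. Section 3 deduces (I) and (II). Section 4 makes the consultations in advance and deduces (III).

Several ingredients have precedents. Matching the precision to the block length goes back to fast continued fraction algorithms (Ref. 11), and evaluation on demand is standard in exact geometric computation (Ref. 12). Frank and Tardos (Ref. 13) showed that the signs of all short linear forms at a vector have a short description; Lemma 4.1 is a relative-accuracy analog of their theorem. Signs of many forms are inferred from few queries in Ref. 14, and our exchange rule resembles the construction of barycentric spanners in Ref. 15.

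Throughout, costs are bit costs on a random-access machine, and logarithms are binary. The symbol $\tilde O$ hides powers of the logarithms of the size parameters, including the horizon. An arithmetic operation on $s$-bit fractions, with reduction to lowest terms, costs $\tilde O(s)$ (Ref. 10). Outputs are binary floating-point numbers with unrestricted exponents. Inputs in a floating-point format are admissible, but $\tau$ must then include the width of their exponent range.

## 2. Linear Forms and Cancellation

For an integer $P\ge1$, a *$P$-approximation* of a real number $\xi$ is a number $\tilde\xi=u2^e$, with $u$ and $e$ integers, such that

$$|u|\le2^{P+2},\qquad|\tilde\xi-\xi|\le2^{-P}|\xi|.\tag{5}$$

It has the sign of $\xi$ and vanishes iff $\xi$ does. Any number with relative error at most $2^{-P-1}$ becomes a $P$-approximation when rounded to $P+2$ significant bits. In particular, a more accurate approximation can always be shortened. All exponents in our applications have logarithmic length, and their cost is absorbed in $\tilde O$.

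Let $\mathcal A$ be a finite subset of $\mathbb Q^{k'}$, $k'\le k$, containing the unit vectors. Say that $\mathcal A$ has *height* $h$, a positive integer, if the following holds. For every basis $a_1,\dots,a_{k'}$ drawn from $\mathcal A$, there is a positive integer $\delta\le2^h$ such that every $a\in\mathcal A$ has an expansion

$$a=\sum_jc_ja_j,\qquad \delta c_j\in\mathbb Z,\qquad|\delta c_j|\le2^h.\tag{6}$$

The nonzero coefficients then lie between $2^{-h}$ and $2^h$ in modulus.

Fix an arbitrary $z\in\mathbb R^{k'}$. For $a\in\mathcal A$, put

$$V(a)=\operatorname{span}\{a'\in\mathcal A:|(a',z)|\le|(a,z)|\},\qquad\rho(a)=\dim V(a).\tag{7}$$

Suppose that $b\in\mathcal A$ lies in $V(a)$. Choose a basis of $V(a)$ among the generators in (7), and complete it with unit vectors. The expansion (6) of $b$ uses only the generators, so $|(b,z)|\le k2^h|(a,z)|$. If this inequality fails, then $V(b)$ contains both $V(a)$ and the vector $b\notin V(a)$. This proves the following lemma.

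**Lemma 2.1.** Let $\mathcal A$ have height $h$. If $a,b\in\mathcal A$ and $k2^h|(a,z)|<|(b,z)|$, then $\rho(a)<\rho(b)$. Consequently, the nonzero numbers $|(a,z)|$, $a\in\mathcal A$, fall into at most $k$ classes, within each of which all ratios are at most $k2^h$.

Now suppose that $z$ is unknown. Requests $a\in\mathcal A$ arrive one at a time, and each must be answered with a $P$-approximation of $(a,z)$. Put

$$g=2h+2\lceil\log k\rceil+7,\qquad\epsilon=2^{-P-g},\qquad\kappa=2^{-2h}/(4k),\tag{8a}$$

so that

$$3k\epsilon\le2^{-P-3}\kappa.\tag{8b}$$

A *supplier* returns a $(P+g)$-approximation of $(a,z)$ for any $a\in\mathcal A$. The aim is to call it rarely.

**Algorithm B1**

Step 0. Initially, let $a_1,\dots,a_{k'}$ be the unit vectors. Obtain approximations $w_j$ of $(a_j,z)$ from the supplier.

Step 1. Given a request $a$, compute the coefficients $c_j$ in (6) and $\mu=\max_j|c_jw_j|$. If $\mu=0$, return 0.

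Step 2. Compute $s$ with $|s-\sum_jc_jw_j|\le\epsilon\mu$.

Step 3. If $|s|\ge\kappa\mu$, return $s$ rounded to $P+2$ significant bits.

Step 4. Otherwise, obtain an approximation $w$ of $(a,z)$ from the supplier. For one index $j$ with $|c_jw_j|=\mu$, replace $a_j$ by $a$ and $w_j$ by $w$. Return $w$, shortened.

Since $c_j\ne0$ in Step 4, the vectors $a_j$ always form a basis. Moreover, $|w_j-(a_j,z)|\le2\epsilon|w_j|$. Hence $\mu=0$ implies $(a,z)=0$, and in Step 2

$$|s-(a,z)|\le3k\epsilon\mu\le2^{-P-3}\kappa\mu.\tag{9}$$

If the test in Step 3 succeeds, then $|(a,z)|\ge\kappa\mu/2$, and $s$ has relative error at most $2^{-P-2}$. Thus, every answer is correct.

If Step 4 is reached, then (9) and (6) give, for the vector $a_j$ that leaves the basis,

$$|(a,z)|<2\kappa\mu\le4\kappa2^h|(a_j,z)|=|(a_j,z)|/(k2^h).\tag{10}$$

By Lemma 2.1, the exchange decreases the integer $\sum_j\rho(a_j)$, which always lies between $k'$ and $k'^2$. So Step 4 occurs at most $k'^2-k'$ times.

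To implement the algorithm, store the expansions of the unit vectors in the current basis. By (6), these are $O(h)$-bit fractions with a common denominator, and so are the entries of $a$. Step 1 is a matrix-vector product, and Step 4 is one pivot. Each takes $O(k^2)$ operations on fractions of $O(h+\log k)$ bits. In Step 2, truncate each term to a multiple of one power of 2 lying between $\epsilon\mu/(2k)$ and $\epsilon\mu/k$; negligible terms are recognized from their exponents. The sum then involves integers of $O(P+g)$ bits. We have proved the following.

**Lemma 2.2.** Let $\mathcal A$ have height $h$. For every $z$ and every sequence of requests from $\mathcal A$, Algorithm B1 returns $P$-approximations, spends $\tilde O(k^2(h+P))$ bit operations per request, and calls the supplier at most $k^2$ times in all.

**Note 2.1.** The supplier is asked only about members of $\mathcal A$, and its precision exceeds $P$ by an additive term. The number of calls does not depend on the number of requests. These three facts allow copies of Algorithm B1 to be stacked without their costs multiplying.

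## 3. Sparse Linear Systems and Newton Steps

Let $Mz=b$ be a system of $D$ equations in $z_1,\dots,z_D$, with integer coefficients. Make it homogeneous by writing $Mz-bz_0=0$, where $z_0=1$. Define the *size* of equation $i$ as

$$\Big\lceil\log\Big(2+|b_i|+\sum_j|M_{ij}|\Big)\Big\rceil,\tag{11}$$

and let $\sigma$ be the sum of all the sizes.

A *dissection* is a rooted binary tree of depth $O(\log D)$ whose $L$ leaves partition the equations. For a node $\nu$, we use the following notation:

- $E_\nu$ is the set of equations below $\nu$, and $h_\nu$ is their total size.
- $U_\nu$ consists of 0 and the indices of the unknowns occurring in $E_\nu$.
- $\partial\nu$ consists of 0 and the members of $U_\nu$ that also occur outside $E_\nu$.

The dissection has *width* $k$ if $|\partial\nu|\le k$ at every node and $|U_\nu|\le k$ at every leaf. The depth bound gives

$$\sum_\nu h_\nu=\tilde O(\sigma).\tag{12}$$

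Suppose that such a dissection is given. We may assume that every unknown occurs in some equation and that every leaf has fewer than $k$ equations, since otherwise $M$ is singular.

*Local solution spaces.* Let $Z_\nu\subset\mathbb Q^{U_\nu}$ be the solution space of the homogeneous equations $E_\nu$. Call $\nu$ *determined* if no nonzero member of $Z_\nu$ vanishes on $\partial\nu$. Such a member, extended by zeros, would be a null vector of $M$. Conversely, a null vector of $M$ shows that the root is not determined. Thus, $M$ is nonsingular iff all nodes are determined.

At a determined node, choose $I_\nu\subset\partial\nu$ so that restriction to $I_\nu$ maps $Z_\nu$ isomorphically onto $\mathbb Q^{I_\nu}$. There are then unique vectors $a_{\nu,i}$ with

$$\zeta_i=(a_{\nu,i},\zeta_{I_\nu}),\qquad\zeta\in Z_\nu,\quad i\in U_\nu.\tag{13}$$

The set $\mathcal A_\nu=\{a_{\nu,i}:i\in U_\nu\}$ contains the unit vectors and has height $h_\nu$. To see this, let $C$ be the matrix of a maximal independent subset of $E_\nu$. A set of $|I_\nu|$ indices yields a basis in $\mathcal A_\nu$ iff the remaining columns of $C$ form a nonsingular matrix. By Cramer's rule, the coefficients in (6) are then, up to sign, maximal minors of $C$ divided by the determinant of that matrix. Each minor is bounded by the product of the absolute row sums, and hence by $2^{h_\nu}$.

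*Elimination.* At a leaf, Gaussian elimination decides whether the node is determined and produces $I_\nu$ and all of (13). Now let $\nu$ have determined children $\nu',\nu''$, and put $Y=\partial\nu'\cup\partial\nu''$. Then

$$\partial\nu\subset Y,\qquad U_{\nu'}\cap U_{\nu''}\subset\partial\nu'\cap\partial\nu''.$$

Consequently, restriction to $Y$ maps $Z_\nu$ isomorphically onto the solution space of

$$\zeta_i=(a_{\nu',i},\zeta_{I_{\nu'}}),\quad i\in\partial\nu';\qquad\zeta_i=(a_{\nu'',i},\zeta_{I_{\nu''}}),\quad i\in\partial\nu''.\tag{14}$$

After denominators are cleared, (14) has at most $2k$ equations and unknowns, with integer coefficients bounded by $2^{h_\nu}$. Gaussian elimination on it takes $O(k^3)$ operations on numbers of $O(k(h_\nu+\log k))$ bits (Ref. 16). This decides whether $\nu$ is determined and, if so, gives $I_\nu$ and $a_{\nu,i}$ for $i\in Y$. By (12), the whole tree is processed in $\tilde O(k^4\sigma)$ bit operations.

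The other vectors $a_{\nu,i}$ are computed only on demand. If $T_{\nu'}$ is the matrix with columns $a_{\nu,j}$, $j\in I_{\nu'}$, then

$$a_{\nu,i}=T_{\nu'}a_{\nu',i},\qquad i\in U_{\nu'}.\tag{15}$$

*Evaluation.* Suppose that $M$ is nonsingular, and let $z$ be the solution with $z_0=1$. Its restriction to $U_\nu$ lies in $Z_\nu$, so $z_i=(a_{\nu,i},z_{I_\nu})$. At the root, $I_\nu=\{0\}$, and $a_{\nu,i}$ is the fraction $z_i$ itself. In particular, every nonzero $|z_i|$ lies in $[2^{-\sigma},2^\sigma]$.

Let $g_\nu$ be given by (8a) with $h=h_\nu$. Put $P_\nu=p$ at the leaves, and elsewhere put

$$P_\nu=\max(P_{\nu'}+g_{\nu'},\,P_{\nu''}+g_{\nu''}).\tag{16}$$

Since the depth is logarithmic, $P_\nu=p+\tilde O(h_\nu)$.

**Algorithm B2**

Step 1. Carry out the elimination from the leaves to the root. If some node is not determined, report that $M$ is singular.

Step 2. Working downward, start a copy of Algorithm B1 at each nonroot node $\nu$, with set $\mathcal A_\nu$, unknown vector $z_{I_\nu}$, and precision $P_\nu$. Its supplier is its parent, and requests are translated by (15). The root answers a request by rounding the fraction that it receives.

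Step 3. At each leaf $\nu$, request $a_{\nu,i}$ for every $i\in U_\nu$.

By Lemma 2.2 and induction from the root, every node $\nu$ returns $P_\nu$-approximations. Each leaf receives at most $k$ requests. Every other node receives at most $2k^2$, because each child calls it at most $k^2$ times. A request at $\nu$, including its translation, costs $\tilde O(k^2(h_\nu+p))$. There are fewer than $2L$ nodes, so (12) bounds the total by

$$\tilde O(k^4(\sigma+Lp)).\tag{17}$$

*Correct rounding.* A component may lie very close to a rounding boundary, or on it, so one more pass is needed. Compute $(p+4)$-approximations $\tilde z_i$, with $\tilde z_0=1$. For $z_i\ne0$, put $e_i=\lfloor\log|\tilde z_i|\rfloor$, and let

$$\hat z_i=u_i2^{e_i-p},\qquad u_i\in\mathbb Z,\quad|u_i|\le2^{p+1},$$

be a number with $p+1$ significant bits nearest to $\tilde z_i$. The two neighbors of $\hat z_i$ among such numbers are at distance at least $2^{-p-2}|\hat z_i|$ from $\tilde z_i$, whereas $|z_i-\tilde z_i|\le2^{-p-3}|\hat z_i|$. So $z_i$ lies strictly between these neighbors. All $p$-bit numbers, and all midpoints between consecutive ones, have at most $p+1$ significant bits. Therefore, the sign of $z_i-\hat z_i$ determines the rounding of $z_i$, whether directed or to nearest.

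These differences cannot be appended to the system directly, since $2^{e_i}$ may have about $\sigma$ digits. Instead, the powers of 2 will be generated along the tree. Put $\Delta_\nu=h_\nu+\lceil\log k\rceil+2$. By sorting, find a maximal subset $X_\nu$ of $\{e_i:i\in U_\nu,\ z_i\ne0\}$ whose members differ pairwise by more than $\Delta_\nu$. Lemma 2.1 gives $|X_\nu|\le k$. By maximality, each of these $e_i$ is within $\Delta_\nu$ of a member of $X_\nu$.

For $e\in X_\nu$, introduce an unknown $t_{\nu,e}$. At the root, define it by $t_{\nu,e}=2^ez_0$; here, $|e|\le\sigma+1$. At a child $\nu'$ of $\nu$, define it by

$$t_{\nu',e'}=2^{e'-e}t_{\nu,e},\tag{18a}$$

for one $e\in X_\nu$ with $|e'-e|\le\Delta_\nu$. Clear the denominators in these equations. Then $t_{\nu,e}=2^e$ throughout. At each leaf $\nu$, for each $i\in U_\nu$ with $z_i\neq0$, introduce the unknown

$$s_{\nu,i}=2^{p+\Delta_\nu}z_i-u_i2^{\Delta_\nu+e_i-e}t_{\nu,e},\tag{18b}$$

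for one $e\in X_\nu$ with $|e_i-e|\le\Delta_\nu$. Its value is $2^{p+\Delta_\nu}(z_i-\hat z_i)$.

Each new unknown is defined explicitly by earlier ones, so the enlarged system is nonsingular. By (12), its total size is $\tilde O(k(\sigma+Lp))$. Put the equations (18b) in their leaves. Above each old node $\nu$, insert a new node with two children: $\nu$, and a new leaf containing the definitions of the $t_{\nu,e}$. The only additional unknowns that cross a boundary are the $t$'s of one old node and of its parent. This gives a dissection of width $3k$ with $O(L)$ leaves. Algorithm B2, run on it with $p=1$, returns all the required signs.

The foregoing analysis establishes the following theorem.

**Theorem 3.1.** Let a square integer system $Mz=b$ of total size $\sigma$ be given, together with a dissection of width $k$ having $L$ leaves. A deterministic algorithm decides whether $M$ is nonsingular. If it is, the algorithm computes $p$-approximations of all components of $M^{-1}b$ in $\tilde O(k^4(\sigma+Lp))$ bit operations, and their correctly rounded $p$-bit values in $\tilde O(k^5(\sigma+Lp))$ bit operations.

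Return now to (2), and consider the equations

$$y_1=0,\qquad y_{i+1}=A_iy_i+B_iv_i,\tag{19a}$$

$$\lambda_{N+1}=Q_{N+1}y_{N+1},\qquad\lambda_i=Q_iy_i+R_iv_i+A_i^T\lambda_{i+1},\tag{19b}$$

$$r_i+R_i^Ty_i+S_iv_i+B_i^T\lambda_{i+1}=0,\tag{19c}$$

for $1\le i\le N$. Given $v$, equations (19a) and (19b) determine $y$ and $\lambda$, and the left side of (19c) is then $\nabla_{v_i}\phi(v)$. So this square system is nonsingular iff $\nabla^2\phi$ is.

Clear the denominators. Let leaf $i$ contain the equations of stage $i$, assign the two boundary conditions to the first and last leaves, and bisect the horizon recursively. A block of stages $i,\dots,j$ shares only $y_i,\lambda_i,y_{j+1},\lambda_{j+1}$, and $z_0$ with the other stages. Thus,

$$k=4n+m+1,\qquad L=N,\qquad\sigma=O(Nd(\tau+\log d)),$$

and Theorem 3.1 yields the main result.

**Theorem 3.2.** Suppose that every stage of (2), including the terminal one, has $\tau$-bit data. In $\tilde O(Nd^5(d\tau+p))$ bit operations, a deterministic algorithm decides whether $\nabla^2\phi$ is nonsingular and, if so, computes every component of the Newton increment $\eta$, correctly rounded to $p$ significant bits. It does the same for the corresponding states $y_i$ and multipliers $\lambda_i$.

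Theorem 3.1 also applies to matrices of small treewidth. Recall that a tree decomposition of width $w$ assigns a bag of at most $w+1$ indices to each node of a tree. The bags containing any given index must form a nonempty subtree, and $i,j$ must share a bag whenever $M_{ij}\ne0$. Call the decomposition *balanced* if it is binary, with $O(D)$ nodes and depth $O(\log D)$. Every decomposition of width $w$ can be replaced by a balanced one of width at most $3w+2$ (Ref. 17).

Given a balanced decomposition, assign each nonzero term $M_{ij}z_j$ to one bag containing $i$ and $j$. For each bag and each index $i$ in it, introduce a partial sum. Define it as the sum of the terms of row $i$ assigned to that bag, plus the partial sums for $i$ at the children. At the highest bag containing $i$, equate the partial sum to $b_i$. The new system is square, is equivalent to $Mz=b$, and has $O(wD)$ equations.

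Make the equations of each bag a leaf, and join it to the dissections already built for the children, using at most two new nodes. These nodes share only unknowns of that bag and partial sums of the bag and its children. So the width is $O(w)$. For a matrix of bandwidth $w$, it suffices to take groups of $w$ consecutive rows as leaves.

**Corollary 3.1.** Let $M$ be a nonsingular $D\times D$ matrix, and let $M$ and $b$ have $\tau$-bit integer entries. Suppose that $M$ has bandwidth $w\ge1$, or that a balanced tree decomposition of width $w$ is given. Then, all components of $M^{-1}b$ can be correctly rounded to $p$ significant bits in $\tilde O(w^6D(\tau+p))$ bit operations.

**Note 3.1.** Theorem 3.2 requires no invertibility of $A_i$, $S_i$, or $\Pi_i$. It therefore covers indefinite problems on which (3) breaks down.

**Note 3.2.** The coefficients of (2) are the input to Theorem 3.2. Errors made in evaluating them along a nonlinear trajectory are not covered. There is, however, a fully nonlinear consequence. Let $d$ be fixed, and let the $f_i$ and $l_i$ be polynomials of fixed degree with $\tau$-bit fixed-point coefficients. Apply Newton's method to the first-order conditions for (1), treating states, controls, and adjoints as independent unknowns. At any $\tau$-bit fixed-point iterate, the Newton equations have the form (19) with additional constant terms, and their *exact* coefficients have $O(\tau)$ bits. Whenever these equations are nonsingular, the exact increment can be correctly rounded in $\tilde O(N(\tau+p))$ bit operations.

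**Note 3.3.** Suppose that $\phi$ is convex and that $O(d)$ linear inequalities with $\tau$-bit data are imposed at each stage. Given an active set with a nonsingular Kuhn-Tucker system, include the slacks and multipliers among the unknowns. Their signs decide exactly whether the active set is optimal, at a bit cost nearly linear in $N$.

## 4. Riccati Recursions in Real Time

In filtering, the data arrive one stage at a time, and each output is due before the next input. A call to a distant supplier would then cause a long delay. It will now be shown that all such calls can be made beforehand. In this section, the dimensions are fixed, and all constants and powers of logarithms may depend on them.

One fact about lattices is needed. Let $\Phi$ be a positive-definite quadratic form on $\mathbb Z^k$ with $s$-bit rational coefficients. For fixed $k$, a shortest nonzero vector can be found in $\tilde O(s)$ bit operations (Ref. 18). Repeating this on projected lattices gives a Korkine-Zolotarev basis $b_1,\dots,b_k$, which is reduced in the sense of Ref. 19. Its Gram-Schmidt vectors $b_j^*$ therefore satisfy $\Phi(b_i)\le2^{k-1}\Phi(b_j^*)$ for $i\le j$. If the last nonzero coordinate of $a$ in this basis is the $j$th, then $\Phi(a)\ge\Phi(b_j^*)$. Hence,

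$$\text{each }a\in\mathbb Z^k\text{ is a combination of basis vectors }b\text{ with }\Phi(b)\le2^{k-1}\Phi(a).\tag{20}$$

Let $z\in\mathbb R^k$ be unknown, let $H,P\ge1$ be integers, and put $C=2^{k+1}$. Let $\mathcal A$ consist of all integer vectors with $\|a\|_1\le kC2^H$. By Cramer's rule, $\mathcal A$ has height

$$h=k\lceil\log(kC2^H)\rceil=O(H).$$

Start Algorithm B1 on $\mathcal A$ with precision $P+g'$, where $g'=2h+k+3$. Let $\kappa$ and $\epsilon$ be its parameters, and put $\xi=\kappa2^{-h}/(4C)$. Write $c_l(a)$ and $\mu(a)$ for the quantities in Step 1.

Consider an index $j$ with $w_j\ne0$. For each $l$ with $|w_l|\le|w_j|$, choose an $O(H)$-bit fraction $\omega_l$ within $\xi2^{-h}/k$ of $w_l/w_j$. Define

$$\Phi_j(a)=4^{-H}\|a\|_2^2+(2^{h+1}C)^2\sum_{|w_l|>|w_j|}c_l(a)^2+\xi^{-2}\Big(\sum_{|w_l|\le|w_j|}c_l(a)\omega_l\Big)^2.\tag{21}$$

This form is positive definite and has $O(H)$-bit coefficients.

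For each such $j$, compute a reduced basis for $\Phi_j$, and submit those of its members that lie in $\mathcal A$ to Algorithm B1. Whenever an exchange occurs, recompute the forms (21) and begin again. By Lemma 2.2, after fewer than $k^2$ restarts a full round passes without an exchange. The final vectors $a_l$ and numbers $w_l$ will be called an *$(H,P)$-table* for $z$.

Let $a$ be an integer vector with $\|a\|_1\le2^H$ and $\mu(a)>0$. Choose $j$ to maximize $|w_j|$ subject to $c_j(a)\ne0$. We claim that

$$\Big|\sum_lc_l(a)w_l\Big|\ge\xi|w_j|\ge2^{-g'}\kappa\mu(a).\tag{22}$$

The second inequality follows from $\mu(a)\le2^h|w_j|$. Suppose that the first fails. Then the three terms of $\Phi_j(a)$ are at most 1, 0, and 4. By (20), some vector $b$ of the reduced basis has

$$c_j(b)\ne0,\qquad\Phi_j(b)\le5\cdot2^{k-1}\le C^2.$$

The first term of (21) shows that $b\in\mathcal A$. The second shows that $|c_l(b)|<2^{-h}$, and hence $c_l(b)=0$, whenever $|w_l|>|w_j|$. The third then gives

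$$\Big|\sum_lc_l(b)w_l\Big|\le(C+1)\xi|w_j|\le\tfrac12\kappa2^{-h}|w_j|\le\tfrac12\kappa\mu(b).$$

Since $\epsilon<\kappa/2$, the request $b$ would have caused an exchange in the final round. This contradiction proves (22).

Finally, (9) holds with $P+g'$ in place of $P$. Together with (22), it shows that the number $s$ of Step 2 approximates $(a,z)$ with relative error at most $2^{-P-2}$. The supplier is no longer needed, and we have the following result.

**Lemma 4.1.** For fixed $k$, there is an integer $c$ with the following property. An $(H,P)$-table for any $z\in\mathbb R^k$ can be built in $\tilde O(H+P)$ bit operations, using at most $k^2$ requests for $(P+cH)$-approximations of numbers $(a,z)$ with $a\in\mathbb Z^k$ and $\|a\|_1\le2^{H+c}$. From the table alone, a $P$-approximation of $(a,z)$ can be computed in $\tilde O(H+P)$ bit operations, for every $a\in\mathbb Z^k$ with $\|a\|_1\le2^H$.

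Consider next the recurrence

$$z_t=M_tz_{t-1},\qquad t=1,2,\dots,\tag{23}$$

where $z_0\in\mathbb Z^k$ has $\tau$-bit entries, and $M_t$ is an integer matrix with absolute row sums at most $2^\tau$, revealed at step $t$. Define

$$H_0=\tau,\qquad H_{j+1}=H_j+c+3\cdot2^j\tau,\tag{24a}$$

$$P_0=p,\qquad P_{j+1}=P_j+cH_j.\tag{24b}$$

Then $H_j=O(2^j\tau)$ and $P_j=p+O(2^j\tau)$. For each positive multiple $s$ of $2^j$, the next algorithm builds an $(H_j,P_j)$-table $\mathcal T(j,s)$ for $z_s$. The work is spread over time as in the dynamization method of Ref. 20.

**Algorithm B3**

Step 1. If $s\le3\cdot2^j$, compute $z_s$ exactly by a product tree, and use it as the supplier.

Step 2. Otherwise, let $s'$ be the multiple of $2^{j+1}$ among $s-2\cdot2^j$ and $s-3\cdot2^j$. Compute $\Psi=M_s\cdots M_{s'+1}$ by a product tree. Supply $(a,z_s)=(\Psi^Ta,z_{s'})$ from $\mathcal T(j+1,s')$.

Step 3. Build $\mathcal T(j,s)$ by Lemma 4.1. Distribute the work of all three steps evenly over the times $s,\dots,s+2^j-1$.

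In Step 2, $s'$ is positive, and $\mathcal T(j+1,s')$ is finished by time $s'+2^{j+1}-1<s$. Moreover,

$$\|\Psi^Ta\|_1\le2^{3\cdot2^j\tau}\|a\|_1\le2^{H_{j+1}}$$

for every request $a$, and the precision requested is $P_{j+1}$. So that table can answer. Each construction costs $\tilde O(2^j\tau+p)$ and has $2^j$ time steps available. At time $t$, one construction is in progress for each $j\le\log t$, and $\mathcal T(0,t)$ is completed. This proves the next theorem.

**Theorem 4.1.** Fix $k$, and let (23) satisfy the stated bounds. A deterministic algorithm processes $M_t$ in $\tilde O(\tau+p)$ bit operations in the worst case, the hidden factor being polylogarithmic in $t$, $\tau$, and $p$. It can then return a $p$-approximation of $(a,z_t)$ at the same cost, for any integer vector $a$ with $\|a\|_1\le2^\tau$.

The recursion (3) is nonlinear, but the classical passage to minors makes it linear up to scale. Define

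$$K_i=\begin{bmatrix}Q_i&0&R_i\\0&0&r_i^T\\R_i^T&r_i&S_i\end{bmatrix},\qquad F_i=\begin{bmatrix}A_i&0&B_i\\0&1&0\end{bmatrix},\qquad\Theta_{N+1}=\begin{bmatrix}\theta_{N+1}&\beta_{N+1}\\\beta_{N+1}^T&0\end{bmatrix},\tag{25a}$$

$$W_i=K_i+F_i^T\Theta_{i+1}F_i.\tag{25b}$$

The trailing $m\times m$ block of $W_i$ is $\Pi_i$. When it is nonsingular, let $\Theta_i$ be its Schur complement. Comparison with (3) shows that the first $n$ rows of $\Theta_i$ are $[\theta_i\ \ \beta_i]$.

Let $\Lambda(\Theta)$ be the vector of all minors of $\Theta$, including the empty minor 1. Drop the stage index, let $I$ and $I'$ be row and column sets of equal size, and let $F_I$ denote the corresponding columns of $F$. Block elimination gives

$$\det W_{II'}=(-1)^{n+1}\det\begin{bmatrix}K_{II'}&F_I^T&0\\F_{I'}&0&-\mathbb I\\0&-\mathbb I&\Theta\end{bmatrix},\tag{26}$$

where $\mathbb I$ is the identity of order $n+1$. Expand (26) along its last $n+1$ rows. The maximal minors of $[-\mathbb I\ \ \Theta]$ are the components of $\Lambda(\Theta)$, up to sign. The complementary minors involve only stage data and have order at most $2n+m+2$.

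Let $q_i$ be the common denominator of stage $i$, raised to the power $2n+m+2$. For every minor $\omega$ of $W_i$, including the empty one, we can thus compute from the stage data an integer vector $a_\omega$ with $O(\tau)$-bit entries such that

$$q_i\,\omega=(a_\omega,\Lambda(\Theta_{i+1})).\tag{27}$$

By Schur's determinant formula, each minor of $\Theta_i$, multiplied by $\det\Pi_i$, is a minor of $W_i$. The corresponding vectors $a_\omega$ are therefore the rows of an integer matrix $\mathcal M_i$ with

$$\mathcal M_i\Lambda(\Theta_{i+1})=q_i(\det\Pi_i)\,\Lambda(\Theta_i).\tag{28}$$

Apply Theorem 4.1 to $\mathcal M_N,\mathcal M_{N-1},\dots$, starting from a positive integer multiple of $\Lambda(\Theta_{N+1})$ with $O(\tau)$-bit integer entries. As long as the pivots are nonsingular, the current vector is a nonzero multiple of $\Lambda(\Theta_{i+1})$. By (27), any quotient of two minors of $W_i$ is then a quotient of two linear forms covered by that theorem. Their $(p+3)$-approximations give a $p$-approximation of the quotient.

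The leading principal minors of $\Pi_i$ are such quotients, with the empty minor as denominator. By the formulas of Schur and Cramer, so are the entries of $\theta_i,\beta_i,\Gamma_i,\gamma_i$, up to known signs, with denominator $\det\Pi_i$. This completes the proof of the last theorem.

**Theorem 4.2.** Fix $n$ and $m$. Let the recursion (3) start from $\tau$-bit values of $\theta$ (symmetric) and $\beta$, and let $\tau$-bit stage data be revealed one stage at a time. A deterministic algorithm decides exactly whether each $\Pi_i$ is singular and whether it is positive definite. It stops at the first singular pivot. Until then, it returns $p$-approximations of all entries of the exact $\theta_i,\beta_i,\Gamma_i,\gamma_i$ before reading the next stage. The $t$th stage processed costs $\tilde O(\tau+p)$ bit operations in the worst case, the hidden factor being polylogarithmic in $t$, $\tau$, and $p$. The horizon need not be known.

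**Note 4.1.** In (3), let $A_i^T$ be a transition matrix, $B_i^T$ an observation matrix, $Q_i$ and $S_i$ the noise covariances, $R_i=0$, and $-r_i$ the observation. With time running as $i$ decreases, (3) is the Kalman filter: $\beta$ is the predicted state, $\theta$ is its error covariance, and $-\Gamma^T$ is the gain. The pivots are nonsingular if the $S_i$ are positive definite. For $\tau$-bit data and fixed dimensions, Theorem 4.2 thus gives a filter in which rounding errors never accumulate, without any detectability or stabilizability hypothesis.

**Note 4.2.** The memory used by Algorithm B3 grows with $t$, and this is unavoidable in Theorem 4.1. Words of length $t$ in the matrices

$$\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad\begin{bmatrix}1&0\\1&1\end{bmatrix}$$

carry $(1,1)$ to $2^t$ pairwise nonproportional vectors. Any two are distinguished by continuing with the inverse of one word and testing whether the two components agree. Every deterministic algorithm must therefore retain at least $t$ bits.

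**Note 4.3.** The vector $\Lambda(\Theta)$ has exponentially many components in $n$. We have not shown that the feedback matrices can be obtained with the polynomial dependence on dimension that Theorem 3.2 gives for the Newton step itself.

## References

1. DUNN, J. C., and BERTSEKAS, D. P., *Efficient Dynamic Programming Implementations of Newton's Method for Unconstrained Optimal Control Problems*, Journal of Optimization Theory and Applications, Vol. 63, pp. 23-38, 1989.
2. PANTOJA, J., *Differential Dynamic Programming and Newton's Method*, International Journal of Control, Vol. 47, pp. 1539-1553, 1988.
3. VERHAEGEN, M., and VAN DOOREN, P., *Numerical Aspects of Different Kalman Filter Implementations*, IEEE Transactions on Automatic Control, Vol. 31, pp. 907-917, 1986.
4. WRIGHT, S. J., *Stable Parallel Algorithms for Two-Point Boundary Value Problems*, SIAM Journal on Scientific and Statistical Computing, Vol. 13, pp. 742-764, 1992.
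5. GHADIRI, M., PENG, R., and VEMPALA, S. S., *The Bit Complexity of Efficient Continuous Optimization*, arXiv:2304.02124, 2023.
6. KELNER, J. A., *Solving Linear Systems in $\tilde O(mn\log(\kappa/\epsilon))$ Bit Operations*, arXiv:2609.38101, 2026.
7. DEMMEL, J., DUMITRIU, I., HOLTZ, O., and KOEV, P., *Accurate and Efficient Expression Evaluation and Linear Algebra*, Acta Numerica, Vol. 17, pp. 87-145, 2008.
8. GHADIRI, M., NGUYEN, H. A., and YANG, J., *Entrywise Approximation for Matrix Inversion and Linear Systems*, arXiv:2504.19054, 2025.
9. FARFAN, A., GHADIRI, M., and YANG, J., *Entrywise Approximate Solutions for SDDM Systems in Almost-Linear Time*, Preprint, 2025.
10. BERNSTEIN, D. J., *Fast Multiplication and Its Applications*, Algorithmic Number Theory, Cambridge University Press, pp. 325-384, 2008.
11. SCHÖNHAGE, A., *Schnelle Berechnung von Kettenbruchentwicklungen*, Acta Informatica, Vol. 1, pp. 139-144, 1971.
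12. YAP, C., and DUBÉ, T., *The Exact Computation Paradigm*, Computing in Euclidean Geometry, 2nd Edition, World Scientific, 1995.
13. FRANK, A., and TARDOS, É., *An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization*, Combinatorica, Vol. 7, pp. 49-65, 1987.
14. KANE, D. M., LOVETT, S., and MORAN, S., *Near-Optimal Linear Decision Trees for k-SUM and Related Problems*, Journal of the ACM, Vol. 66, 2019.
15. AWERBUCH, B., and KLEINBERG, R., *Online Linear Optimization and Adaptive Routing*, Journal of Computer and System Sciences, Vol. 74, pp. 97-114, 2008.
16. EDMONDS, J., *Systems of Distinct Representatives and Linear Algebra*, Journal of Research of the National Bureau of Standards, Vol. 71B, pp. 241-245, 1967.
17. BODLAENDER, H. L., and HAGERUP, T., *Parallel Algorithms with Optimal Speedup for Bounded Treewidth*, SIAM Journal on Computing, Vol. 27, pp. 1725-1746, 1998.
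18. EISENBRAND, F., and ROTE, G., *Fast Reduction of Ternary Quadratic Forms*, Cryptography and Lattices, Lecture Notes in Computer Science, Vol. 2146, pp. 32-44, 2001.
19. LENSTRA, A. K., LENSTRA, H. W., JR., and LOVÁSZ, L., *Factoring Polynomials with Rational Coefficients*, Mathematische Annalen, Vol. 261, pp. 515-534, 1982.
20. OVERMARS, M. H., and VAN LEEUWEN, J., *Worst-Case Optimal Insertion and Deletion Methods for Decomposable Searching Problems*, Information Processing Letters, Vol. 12, pp. 168-173, 1981.
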